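# Critical Oversampling for Fourier Koopman Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard guarantees for extended dynamic mode decomposition (EDMD) with $n$ features require at least order $n\log n$ independent samples. We determine the actual requirement for the Fourier dictionary on the $d$-torus, with $m$ uniform i.i.d. states and noiseless transitions. The critical ratio $m/n$ is $\pi/(4-\pi)\approx3.66$ for $d=1$, and it is $1$ for every $d\ge2$. At any fixed larger ratio, unweighted and unregularized EDMD predicts each fixed observable one step ahead within a constant factor of the infinite-data error bound. This holds in mean square on an event of probability $1-\mathcal O(n^{-2})$. For $C^q$ diffeomorphisms and smooth observables, it gives the minimax rate $m^{-q/d}$ with no logarithm. On the circle, at any ratio strictly between $1$ and $\pi/(4-\pi)$, EDMD loses a power of $n$ on a sequence of near-identity diffeomorphisms. We also find the exact exponent of the smallest Gram eigenvalue on the circle at every fixed ratio above one.

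## I. Introduction

Koopman models replace nonlinear dynamics by linear dynamics on a space of features. EDMD [2] fits such a model by least squares, and a basic design question is how many features a given dataset can support.

Abuduweili, Pang, Li, and Liu [1] answer with the sufficient condition $m\gtrsim\kappa_n\log n$, where $\kappa_n\ge n$ is the leverage constant of the dictionary. They show that cell indicators need the logarithm, and note that other dictionaries may not. Their worked example is the Fourier dictionary, for which $\kappa_n=n$. For measure-preserving $C^q$ diffeomorphisms, they obtain the dimension rule $n^\star\asymp(m/\log m)^{d/(d+2q)}$ and the error $(m/\log m)^{-q/(d+2q)}$.

The noiseless least-squares theory of Cohen, Davenport, and Leviatan [3] already improves this error to $(m/\log m)^{-q/d}$. The logarithm remains there, in random trigonometric sampling [4], and in recent EDMD bounds [5], because these arguments need a well-conditioned Gram matrix. Linear sample sizes are known with designed, dependent samples and weights [6], [7]. Independent samples also attain optimal Sobolev rates with local estimators adapted to the points [8]; see [9] for a survey. These results change either the data or the estimator.

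For the unchanged estimator, Nordio, Chiasserini, and Viterbo [10] reported a critical ratio for noise amplification in one-dimensional simulations. Tucci and Whiting [11] proved severe ill-conditioning at $m=n$. To our knowledge, the critical ratio has not been determined in any dimension. For uniform i.i.d. states and noiseless transitions, our contributions are:

- **An error bound at linear sample size.** EDMD matches the infinite-data one-step bound up to a constant at every fixed ratio $m/n>c_d^\star$, where
$$c_1^\star=\frac{\pi}{4-\pi},\qquad c_d^\star=1\quad(d\ge2).$$
The resulting scaling law is $n^\star\asymp m$ (Theorem 1 and Corollary 1).
- **Optimality of both constants.** For $m<n$ the fit is not unique. On the circle, EDMD can lose a power of $n$ at every ratio in $(1,c_1^\star)$ (Theorem 2).
- **The conditioning of the Gram matrix.** At a fixed ratio $c>1$, its smallest eigenvalue is $n^{-2/\alpha(c)+o(1)}$ on the circle, with $\alpha(c)$ given by (1) below. It is $\exp(-\Theta((\log n)^{1/d}))$ for $d\ge2$ (Theorem 3).

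## II. Preliminary: EDMD on Fourier Observable Spaces

Let $\mu$ be the uniform probability measure on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, and let $\|\cdot\|$ be the $L_2(\mu)$ norm. The Koopman operator of a map $f$ is $\mathcal K\psi=\psi\circ f$. The space $\mathcal H_n$ is spanned by $e_k(s)=e^{2\pi ik^\top s}$ with $\|k\|_\infty\le L$. Thus $n=N^d$, where $N=2L+1$. Its orthogonal projection is $\mathcal P_n$. We make two assumptions throughout.

**Assumption 1 (Bounded Koopman Operator).** $\|\mathcal K\|\le M<\infty$.

**Assumption 2 (Uniform Samples).** The data are $(s_i,f(s_i))$, $i=1,\dots,m$, with independent $s_i\sim\mu$.

Let $\mathbf G_{n,m}$ be the empirical Gram matrix in the basis $e_k$, normalized to have mean $\mathbf I$. For $m\ge n$ it is almost surely invertible, because nonzero trigonometric polynomials vanish on null sets. Write $\widehat{\mathcal P}y$ for the least-squares fit in $\mathcal H_n$ to the values $y(s_i)$. The EDMD operator is $\mathcal K_{n,m}=\widehat{\mathcal P}\mathcal K|_{\mathcal H_n}$.

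For $c>1$, define $\alpha(c)$ by
$$c\,\Gamma(\alpha(c))=1,\qquad \Gamma(\alpha)=\frac4\pi\int_0^1\frac{v^\alpha}{1+v^2}\,dv.\tag{1}$$
It is continuous and strictly increasing. Since $\Gamma(2)=(4-\pi)/\pi$, we have $\alpha(c_1^\star)=2$.

*Rescaling.* The proofs use the coordinate $x=Ns$ on the torus $T=(\mathbb R/N\mathbb Z)^d$, which has volume $n$. The sample set is $X$. Functions and samples are extended periodically when needed. We write $|x|$ for the maximum norm and $B(x,r)$ for its balls. Every $p\in\mathcal H_n$ satisfies
$$\sup|p|^2\le\int_T|p|^2dx=n\|p\|^2.\tag{2}$$

*Band-limited functions.* Let $\mathcal B_\sigma$ consist of the entire functions of polynomial growth on $\mathbb R^d$ with spectrum in $[-\sigma,\sigma]^d$. Then $\mathcal H_n\subset\mathcal B_\pi$. A bounded $F\in\mathcal B_\sigma$ satisfies $|F(x+iy)|\le e^{\sigma\|y\|_1}\sup_{\mathbb R^d}|F|$. For $d=1$ it also satisfies
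$$\log|F(z)|\le\sigma|\operatorname{Im}z|+P[\log|F|](z),\tag{3}$$
where $P$ is the half-plane Poisson integral. We set $\operatorname{sinc}t=\sin(t)/t$.

*Poisson comparison.* If $m/n$ exceeds $c$ by a fixed margin, $X$ can be coupled to contain a Poisson process of intensity $c$, except with probability exponentially small in $n$. The reverse inclusion holds when $c$ exceeds $m/n$ by a fixed margin.

Constants $C,\gamma>0$ may depend on $d$ and on fixed parameters, but not on $n$.

## III. Koopman Approximation and Scaling Analysis

We first bound the probability that a function can be large at one point and tiny at all nearby samples. We then show that these rare regions contribute little to the error. Finally, we construct a matching rare region on the circle.

Several ideas have precedents. Almost-sure completeness of random kernels was studied in Fock space by Chistyakov, Lyubarskii, and Pastur [12]. Comparing zeros with sampling nodes through potential theory follows Rakhmanov [13]. The map $\cosh\mathcal G$ in Lemma 1 is a device of Deift and Simon [14]. The resampling argument is in the spirit of stochastic homogenization [15].

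### A. Local Stability: Can a Function Hide Between the Samples?

Fix $b,\Lambda\ge1$. A site $x\in\mathbb Z^d$ is **$R$-bad** if there are $F\in\mathcal B_\pi$ and $x'\in B(x,1)$ such that
$$F(x')=1,\qquad |F(x'+t)|\le(1+|t|)^b\ \ (t\in\mathbb R^d),\qquad |F|\le e^{-R}\ \text{on }X\cap B(x,\Lambda R).$$
Adding samples cannot make a site bad.

Given $0\ne p\in\mathcal H_n$ and $t\in\mathbb R^d$, let $x'$ maximize $|p(x')|(1+|x'-t|)^{-b}$. Then $p/p(x')$ satisfies the growth condition. If a site $x$ nearest to $x'$ is not $R$-bad, it follows that
$$|p(t)|\le\frac{|p(x')|}{(1+|x'-t|)^b}\le\frac{e^R\max_{X\cap B(x,\Lambda R)}|p|}{(1+|x'-t|)^b}.\tag{4}$$

Suppose no site is $R$-bad, with $R\ge1$. Then (4) gives
$$|p(t)|^2\le Ce^{2R}R^{2b}\sum_{\xi\in X}(1+|\xi-t|)^{-2b}|p(\xi)|^2.$$
For $b\ge d$ and $m=\mathcal O(n)$, integration yields
$$\lambda_{\min}(\mathbf G_{n,m})\ge\gamma e^{-2R}R^{-2b}.\tag{5}$$

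**Proposition 1 (Volume-Order Tail).** *Let $X$ be a Poisson process on $\mathbb R^d$ of intensity $c>1$, and fix $b$. There is $\Lambda$ such that $\mathbb P(0\text{ is }R\text{-bad})\le Ce^{-\gamma R^d}$.*

*Proof.* Choose $\sigma=\pi+\varepsilon$ with $0<\varepsilon\le1$ and $V:=(\sigma/\pi)^d<c$. The Hilbert space $PW=\mathcal B_\sigma\cap L_2(\mathbb R^d)$ has reproducing kernels $k_x$ with $\|k_x\|_2^2=V$.

*Step 1 (completeness).* We claim that $\{k_x:x\in X\}$ almost surely spans a dense subspace. Otherwise, by ergodicity, some nonzero $F\in PW$ almost surely vanishes on $X$. Its real zero set is null, so $k_y$ lies outside the closed span for almost every $y$.

The Mecke formula [16] states that, for measurable $h\ge0$,
$$\mathbb E\sum_{x\in X}h(x,X\setminus\{x\})=c\int\mathbb E\,h(y,X)\,dy.$$
It implies that almost surely no $k_x$, $x\in X$, lies in the closed span of the others.

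Give the points independent uniform labels. Let $\phi_x$ be the normalized component of $k_x$ orthogonal to all kernels with smaller labels. These functions are orthonormal, and their construction commutes with translations. The Mecke formula for the labeled process gives $\mathbb E\sum_x|\phi_x(0)|^2=c$. Bessel's inequality bounds the same sum by $V<c$, a contradiction.

*Step 2 (few directions can hide).* Fix $\eta>0$. Call $y$ regular if $k_y$ is within $\sqrt\eta$ of some combination $\sum_{x\in X\cap B(y,\ell)}a_xk_x$ with $\|a\|_2\le\ell$. By Step 1, we can choose $\ell$ so that this has probability at least $1-\eta$.

Let $Q$ be a large cube and $Q^+$ its $\ell$-neighborhood. Outside an event of probability $Ce^{-\gamma\operatorname{vol}Q}$, the irregular part of $Q$ has volume at most $2\eta\operatorname{vol}Q$, and $Q^+$ contains at most $2c\operatorname{vol}Q^+$ samples. The first assertion is Hoeffding's inequality, applied to boundedly many independent families of subcubes. The second is a Poisson tail bound. Assume both hold.

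Suppose a $D$-dimensional space $W\subset PW$ satisfies
$$\sum_{x\in X\cap Q^+}|G(x)|^2+\int_{Q^c}|G|^2\le\theta\|G\|_2^2\qquad(G\in W).\tag{6}$$
For an orthonormal basis $G_j$ of $W$, the sum $\sum_j|G_j(y)|^2$ is always at most $V$. At regular $y$, it is at most
$$2\eta+2\ell^2\sum_j\sum_{x\in X\cap B(y,\ell)}|G_j(x)|^2.$$
Integrating over $Q$ shows that, for $\theta$ small enough in terms of $\ell$,
$$D\le4(1+V)\eta\operatorname{vol}Q.\tag{7}$$

*Step 3 (one hidden function produces many).* Let $F,x'$ witness that $0$ is $R$-bad. Fix an integer $J$ with $(2e^\sigma J/\varepsilon)^d\le e^{J-2}$. Put
$$r=\lfloor R/J\rfloor,\qquad \rho=Jr/\varepsilon,\qquad h(t)=\prod_i\operatorname{sinc}(t_i/\rho)^{Jr}\in\mathcal B_\varepsilon.$$
Let $W$ consist of the functions
$$G(t)=F(t)\,(hv)(t-x'),\qquad v(t)=\sum_{\nu\in\{0,\dots,r\}^d}v_\nu(t/r)^\nu.$$
Its dimension exceeds $r^d$. Normalize $\sum_\nu|v_\nu|=1$. On $\mathbb R^d$,
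$$|(hv)(t)|\le(J/\varepsilon)^{dr}\min\{1,\rho/|t|\}^{(J-1)r},\tag{8}$$
so $W\subset PW$ for large $R$.

Mahler's inequality [17] says that the geometric mean of $|v|$ on $|z_1|=\dots=|z_d|=r$ is at least $2^{-dr}\sum_\nu|v_\nu|$. The geometric mean of $|F(x'+z)h(z)|$ there is at least $1$, by subharmonicity. Hence $|G(x'+z)|\ge2^{-dr}$ somewhere on this set, and
$$\|G\|_2\ge V^{-1/2}(2e^\sigma)^{-dr}.\tag{9}$$

Take $Q=B(0,4\rho)$ and $\Lambda=5/\varepsilon$. For large $R$, we have $|F|\le e^{-Jr}$ on $X\cap Q^+$. By (8), (9), and the choice of $J$, condition (6) holds with $\theta\le Cr^Ce^{-2r}$. Then (7) gives
$$r^d\le4(1+V)\eta(8J/\varepsilon)^dr^d.$$
This is false if $\eta$ was chosen small enough. For large $R$, a bad site therefore forces the exceptional event of Step 2. ∎

For $d\ge2$, this tail decays faster than every exponential. For $d=1$ it is exponential, and its exact rate determines the critical ratio. That rate comes from an extremal property of Green functions.

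**Lemma 1 (Green Function Inequality).** *Let $\Omega\ni0$ be a finite union of bounded open intervals with disjoint closures. Let $g$ be the Green function of $\mathbb C\setminus(\mathbb R\setminus\Omega)$ with pole $0$, extended by zero. For $\alpha>0$,*
$$\int_{\mathbb R}(1-e^{-\alpha g})\,dx\ge\alpha\Gamma(\alpha)\int_{\mathbb R}g\,dx.$$
*Equality holds for $\Omega=(-1,1)$, where $g(x)=\operatorname{arccosh}(1/|x|)$ on $\Omega$ and $\int g=\pi$.*

*Proof.* The set $E=\{1/t:t\in\mathbb R\setminus\Omega\}\cup\{0\}$ is a finite union of compact intervals with $0$ in its interior. Let $\omega$ be its equilibrium measure, and set
$$\mathcal G(z)=\int\log(z-t)\,d\omega(t)-\log\operatorname{cap}E.$$
Then $g_E(z):=g(1/z)=\operatorname{Re}\mathcal G(z)$. In the upper half-plane, $\operatorname{Re}\mathcal G>0$ and $0<\operatorname{Im}\mathcal G<\pi$. Thus $w=\cosh\mathcal G$ maps that half-plane into itself. It is continuous up to the real line, with $a:=w(0)\in(-1,1)$. Moreover, $g_E=g_0\circ w$, where $g_0$ is the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity.

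Let $\varphi(u)=1-e^{-\alpha u}$. By concavity, $\varphi(g_0)$ is superharmonic in the half-plane, so $\varphi(g_0)\ge P[\varphi(g_0)]$. The bounded harmonic function $P[\varphi(g_0)]\circ w$ therefore has boundary values at most $\varphi(g_E)$. This gives
$$P[\varphi(g_E)]\ge P[\varphi(g_0)]\circ w.$$
Both Green functions grow logarithmically and equal their Poisson integrals, so $P[g_E]=P[g_0]\circ w$. Divide these two relations at $z=iy$, let $y\downarrow0$, and substitute $x=1/t$ on the left:
$$\frac{\int\varphi(g)\,dx}{\int g\,dx}\ge\frac{\int_1^\infty\varphi(g_0)\,[(t-a)^{-2}+(t+a)^{-2}]\,dt}{\int_1^\infty g_0\,[(t-a)^{-2}+(t+a)^{-2}]\,dt}.$$

Both $\varphi(g_0)/g_0$ and $t^2[(t-a)^{-2}+(t+a)^{-2}]$ are nonincreasing for $t>1$. Chebyshev's integral inequality for the measure $g_0t^{-2}dt$ shows that the ratio is smallest at $a=0$, which is its value for $\Omega=(-1,1)$. Substituting $t=\cosh u$ and integrating by parts gives
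$$\frac{\alpha\int_0^\infty e^{-\alpha u}\operatorname{sech}u\,du}{\int_0^\infty\operatorname{sech}u\,du}=\alpha\Gamma(\alpha).\qquad∎$$

**Proposition 2 (Sharp Tail on the Line).** *Let $X$ be a Poisson process on $\mathbb R$ of intensity $c>1$. Fix $b$ and $0<\alpha<\alpha(c)$. There is $\Lambda$ such that $\mathbb P(0\text{ is }R\text{-bad})\le Ce^{-\alpha R}$.*

*Proof.* It suffices to prove the bound $e^{-\alpha R+o(R)}$ for every such $\alpha$. Fix $\alpha'\in(\alpha,\alpha(c))$.

*Step 1 (certificates).* Divide the line into cells of length $\delta$. In each cell, keep one sample from the central part of length $\delta-\delta^2$, if there is one. The retained set $X'$ is $\delta^2$-separated. Cells are occupied independently with probability $c_\delta\delta$, where $c_\delta\to c$ as $\delta\to0$. Choose $\delta$ and $\sigma=\pi+\varepsilon$, with $0<\varepsilon\le1$, so that
$$c_\delta\Gamma(\alpha')\ge\sigma/\pi.\tag{10}$$
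Put $\Lambda=8/\varepsilon$, and let $\rho_R$ place mass $1/R$ at each point of $X'/R$.

A continuous $\phi\ge0$ supported in $[-\Lambda,\Lambda]$ *certifies* a measure $\rho$ if
$$\alpha'\int\phi\,d\rho<c_\delta\int(1-e^{-\alpha'\phi})\,dx-\alpha.\tag{11}$$
Independence of the cells gives
$$\mathbb E\,e^{-\alpha'R\int\phi\,d\rho_R}\le\exp\Big(-c_\delta R\int(1-e^{-\alpha'\phi})\,dx+o(R)\Big).$$
By Markov's inequality, a fixed $\phi$ certifies $\rho_R$ with probability at most $e^{-\alpha R+o(R)}$.

It remains to find finitely many functions that certify all bad configurations for large $R$. Suppose there are none. Diagonalizing over a countable dense family of test functions gives bad configurations with $R\to\infty$ whose measures converge vaguely to a measure $\rho$ with no certificate. This limit has density at most $1/\delta$. We will construct a certificate for it, passing to subsequences as needed.

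*Step 2 (a subharmonic limit).* For witnesses $F,x'$ and $j=\lceil2R\rceil$, put
$$G(z)=F(z)\operatorname{sinc}(\varepsilon(z-x')/j)^j,\qquad u_R(z)=R^{-1}\log|G(Rz)|.$$
Then $G\in\mathcal B_\sigma$ and $G(x')=1$. On the real line $|G|\le CR^b$, and $|G(t)|\le e^{-R}$ for $|t|\ge7R/\varepsilon$.

Subharmonic functions that are locally bounded above, and do not tend locally uniformly to $-\infty$, have an $L^1_{\rm loc}$-convergent subsequence [18, Theorem 4.1.9]. Let $u$ be the subharmonic limit. By Hartogs' lemma and (3),
$$u(0)=0,\qquad u\le\sigma|\operatorname{Im}z|,\qquad u(t)\le-1\quad(t\in\mathbb R,\ |t|>7/\varepsilon).$$

The rescaled zero-counting measures of $G$ converge vaguely to $\nu=\Delta u/2\pi$. On a disc containing $[-\Lambda,\Lambda]$, write $u_R$ as the logarithmic potential of $\mathcal O(R)$ zeros of mass $1/R$, plus a harmonic function. The harmonic parts converge locally uniformly. Since $\zeta\mapsto\log|\cdot-\zeta|$ is continuous into $L^1[-\Lambda,\Lambda]$, we also have $u_R\to u$ in that space.

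*Step 3 (samples force zeros).* Call $x\in X'\cap[-\Lambda R,\Lambda R]$ matched if $G$ has a zero at distance less than $\delta^2/2$. Distinct matched points have distinct zeros, so their limiting measure is at most $\nu$.

For an unmatched $x$ and $|t-x|\le\delta^2/2$, the decomposition in Step 2 gives
$$\log|G(t)|-\log|G(x)|\le C+C\sum_\zeta|x-\zeta|^{-1}.$$
By separation, the right-hand sides sum to $\mathcal O(R\log R)$ over unmatched points. For all but $o(R)$ of them, we therefore have $u_R\le-1+R^{-1/2}$ on an interval of length $\delta^2/R$ around $x/R$.

Spread the mass of each such point uniformly over its interval. The resulting densities are bounded, and $u_R\to u$ in $L^1$. Hence the limiting measure of unmatched points is carried by $\{u\le-1\}$. Consequently,
$$\nu\ge\rho\quad\text{on }\{t\in\mathbb R:u(t)>-1\}.\tag{12}$$

*Step 4 (the Green function is a certificate).* Fix $\theta\in(\alpha/\alpha',1)$. The set $E=\{t\in\mathbb R:u(t)\ge-\theta\}$ is compact and contains $0$. Cover it by a set $\Omega\subset(-\Lambda,\Lambda)$ as in Lemma 1, with Green kernel $g(z,t)$. By (12), the function
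$$u(z)-\sigma|\operatorname{Im}z|+\int_Eg(z,t)\,d\rho(t)-\frac\sigma\pi\int_\Omega g(z,t)\,dt$$
is subharmonic on $\mathbb C\setminus(\mathbb R\setminus\Omega)$. It is bounded above, and its upper limit at each finite boundary point is at most $-\theta$. The extended maximum principle [19], evaluated at $0$, gives
$$\int_Eg\,d\rho\le\frac\sigma\pi\int g\,dx-\theta.$$

Here $g=g(0,\cdot)$ is dominated by the integrable Green function for $(-\Lambda,\Lambda)$. Taking $\Omega\setminus E$ of small measure thus makes $\int_{\Omega\setminus E}g\,d\rho<\theta-\alpha/\alpha'$. By (10) and Lemma 1, $g$ satisfies (11). Truncating $g$ at a large height gives a certificate, which is the required contradiction. ∎

### B. Sampling Error: Why Rare Regions Do Little Damage

A bad site can amplify squared errors by $e^{2R}$, so the tail $e^{-\alpha R}$ suggests the condition $\alpha>2$. The difficulty is that the least-squares residual depends on all samples and could concentrate near bad sites. Resampling controls this dependence.

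**Proposition 3 (Aliasing Bound).** *Fix $c_d^\star<c_-\le c_+$, and let $c_-n\le m\le c_+n$. The event $\mathcal E=\{\lambda_{\min}(\mathbf G_{n,m})\ge n^{-4}\}$ has probability at least $1-Cn^{-2}$, and*
$$\sup_{\|k\|_\infty>L}\mathbb E\big[1_{\mathcal E}\|\widehat{\mathcal P}e_k\|^2\big]\le C.$$

*Proof.* We may assume $n$ is large. Choose $c\in(c_d^\star,c_-)$. Take $\alpha=5$ if $d\ge2$, and $2<\alpha<\alpha(c)$ if $d=1$. Fix an integer $A\ge\max\{11d,13/(\alpha-2)\}$, and set $b=3A$.

By Propositions 1 and 2 and Poisson comparison, a site is $R$-bad with probability at most $Ce^{-\alpha R}$ for $R=\mathcal O(\log n)$. Taking $R=\frac32\log n$ in (5) proves the claim about $\mathcal E$. All estimates below are uniform over a slightly larger interval of ratios $m/n$.

*Step 1 (an auxiliary ridge).* Let $\mu_X$ be counting measure on $X$ plus $n^{-4}dx$, with norm $\|\cdot\|_X$. Let $p_X$ be the $L_2(\mu_X)$ projection of $e_k$ onto $\mathcal H_n$, and put $z_X=e_k-p_X$.

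Since $e_k\perp\mathcal H_n$ in $L_2(\mu)$, the function $p_X$ is a ridge fit. Diagonalizing the Gram matrix shows that, on $\mathcal E$,
$$\|\widehat{\mathcal P}e_k\|\le2\|p_X\|\le2\|z_X\|.$$
Translations multiply $e_k$ by unimodular constants, so $U_m:=\mathbb E|z_X(t)|^2$ does not depend on $t$. It suffices to prove $U_m\le C$.

We always have $\|z_X\|_X^2\le Cn$. Together with (2) and translation invariance, this gives
$$\sup|z_X|^2\le Cn^5,\qquad \mathbb E\int_Tw|z_X|^2d\mu_X\le C\int_Tw\,dx\quad(w\ge0).\tag{13}$$

*Step 2 (the largest bad scale).* Let $r_0$ be a large constant. Call a dyadic scale $r\in[r_0,N]$ bad if one of the following holds:

1. Some site in $B(0,r)$ is $(A\log r)$-bad.
2. The cube $B(0,r)$ contains more than $4c_+(2r)^d$ distinct samples.
3. We have $d=1$ and $r\le N/4$, and more than $r^{1/4}$ sites in $B(0,r)$ are $(\log r)$-bad.

This event depends only on $X\cap B(0,2r)$, and
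$$\mathbb P(r\text{ is bad})\le Cr^{d-\alpha A}.\tag{14}$$
The first case is a union bound and the second is a binomial tail. In the third, there are $2A$ bad sites with disjoint neighborhoods. Poisson comparison bounds its probability by $(Cr^{1-\alpha})^{2A}+e^{-\gamma n}$, which suffices because $\alpha>2$.

Let $r_*$ be the largest bad scale, or $0$ if there is none. If $r_*=0$, then (4) gives
$$|p_X(0)|^2\le C(r_0)\sum_{\xi\in X}(1+|\xi|)^{-2d}|p_X(\xi)|^2.$$
By (13), this case contributes at most $C(r_0)$ to $U_m$. The case $r_*>N^{1/4}$ has probability at most $Cn^{-5}$ and contributes at most $C$.

In the remaining cases, $r_*=r\in[r_0,N^{1/4}]$. All larger scales are good, so (4) yields
$$|p(t)|\le C(r+|t|)^A\|p\|_X\qquad(p\in\mathcal H_n).\tag{15}$$
From here on, $C$ does not depend on $r_0$.

*Step 3 (resampling).* Put $B=B(0,2r)$ and $X_B=X\cap B$. On $\{r_*=r\}$, the scale $r$ is bad and $\#X_B\le Cr^d$. Denote the event defined by these last two conditions by $\mathcal A_r$. It depends only on $X_B$.

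Replace $X_B$ by a set $Y$ of $\lfloor m\operatorname{vol}(B)/n\rfloor$ fresh uniform points in $B$. Call the new sample $X'$, and write $z'=z_{X'}$. Given $X_B$, it is distributed as an i.i.d. sample of size $m'$ conditioned to have $\#Y$ points in $B$.

On $\mathcal A_r$, we have $|m'-m|\le Cr^d\le\sqrt n$, and $\#Y$ is within $2$ of the corresponding binomial mean. The conditioning event thus has probability at least $\gamma r^{-d}$. With $U^*=\max_{|m'-m|\le\sqrt n}U_{m'}$, we obtain on $\mathcal A_r$
$$\mathbb E\big[|z'(t)|^2\mid X_B\big]\le Cr^dU^*,\qquad \mathbb E\Big[\int w|z'|^2d\mu_{X'}\Bigm|X_B\Big]\le Cr^d\int w\,dx.\tag{16}$$

The difference $p=z'-z_X$ belongs to $\mathcal H_n$. The two sets of normal equations give
$$\|p\|_X^2=\sum_{X_B}z'\bar p-\sum_Yz'\bar p.$$
Define $\Delta=\sup\{|\sum_Yz'p|:p\in\mathcal H_n,\ \|p\|_X\le1\}$. By (15), on $\{r_*=r\}$,
$$|z_X(0)|^2\le C|z'(0)|^2+Cr^{2A}\Big(\sum_{X_B}|z'|^2+\Delta^2\Big).\tag{17}$$
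A second use of (15) gives
$$\Delta^2\le Cr^{2A+d}\sum_Y|z'|^2.\tag{18}$$

*Step 4 (a better bound on the circle).* For $d=1$, the sharp constant requires removing the factor $r^{2A}$ from (18). Let $\|p\|_X\le1$.

The scale $2r^3$ is good, so it has at most $Cr^{3/4}$ sites that are $\log(2r^3)$-bad. If $|t|\le r^3$ and $t$ is farther than $r$ from these sites, then $|p(t)|\le Cr^3$. Indeed, use the second inequality in (4) when $|x'-t|\le r-1$, and the first together with (15) otherwise.

The excluded part of $[-r^3,r^3]$ has length $\mathcal O(r^{7/4})$. Use (15) there and for $|t|>r^3$. Then (3) gives
$$|p(\zeta)|\le Cr^3e^{\pi|\operatorname{Im}\zeta|}\qquad(|\zeta|=r^2,\ |\operatorname{Im}\zeta|\ge\gamma r^2).\tag{19}$$

Let $\chi(t)=(1+(t/r^2)^{2A})^{-1}$. Its poles $\zeta$ lie in the range of (19), and their residues are $a_\zeta=-\zeta/(2A)$. For $\pm\operatorname{Im}\zeta>0$, define
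$$h_\zeta(t)=e^{\mp i\pi t}\,\frac{e^{\pm it/r^2}-1}{t}\in\mathcal B_\pi,\qquad S(t)=\sum_\zeta\frac{a_\zeta\,p(\zeta)\,h_\zeta(t)}{(t-\zeta)\,h_\zeta(\zeta)}.$$
We have $|h_\zeta(\zeta)|\ge\gamma r^{-2}e^{\pi|\operatorname{Im}\zeta|}$, and $|h_\zeta(t)|\le C/(r^2+|t|)$ for real $t$. Therefore $|S|\le Cr^3w$ on the real line, where $w(t)=(1+|t|/r^2)^{-2}$.

The function $\chi p-S$ is entire of exponential type at most $\pi$ and is integrable on the line. By the Paley–Wiener theorem, its periodization lies in $\mathcal H_n$. Write $^\circ$ for periodization. The normal equations for $X'$ give
$$\sum_Yz'p=\sum_Yz'(1-\chi^\circ)p-\int_{T\setminus Y}z'\chi^\circ p\,d\mu_{X'}+\int_Tz'S^\circ d\mu_{X'}.$$

For the first term, $|1-\chi^\circ|\le Cr^{-2A}$ and $|p|\le Cr^A$ on $B$. For the second, $\mu_{X'}\le\mu_X$ off $Y$. The sample counts at good scales also give $\int w^\circ d\mu_{X'}\le Cr^2$. Applying Cauchy–Schwarz to each term yields
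$$\Delta^2\le Cr^8\int_Tw^\circ|z'|^2d\mu_{X'}.\tag{20}$$

*Step 5 (combination).* Insert (18) for $d\ge2$, or (20) for $d=1$, into (17). Enlarge $\{r_*=r\}$ to $\mathcal A_r$, and apply (16) and (14):
$$\mathbb E\big[|z_X(0)|^2;\,r_*=r\big]\le C(1+U^*)\begin{cases}r^{4d-A},&d\ge2,\\ r^{12-(\alpha-2)A},&d=1.\end{cases}$$
Both powers are at most $r^{-1}$. Summing over dyadic scales and choosing $r_0$ large gives
$$U_m\le C(r_0)+\tfrac12\max_{|m'-m|\le\sqrt n}U_{m'}.$$
Iterate $\lceil5\log_2n\rceil$ times. The sample size changes by $o(n)$, and (13) bounds the last term by a constant. Hence $U_m\le C$, uniformly in $k$. ∎

### C. A Matching Obstruction on the Circle

**Proposition 4 (Hidden Peak).** *Let $d=1$ and $m/n\to c>1$. Fix $\varepsilon>0$ and an integer $\ell\ge2$. With probability tending to one, there are $x_0\in[0,N/8]$, a real trigonometric polynomial $F$ of degree at most $L-2$, and a real function $G$ on $T$ such that*
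$$F=G\ \text{on }X,\qquad |F(x_0)|\ge n^{1/\alpha(c)-\varepsilon},\qquad |\langle G,e_k\rangle|\le\frac{C(\log n)^\ell}{N(1+|k|/N)^\ell}\quad(k\in\mathbb Z).$$

*Proof. Step 1 (a depleted interval).* Enlarge $X$ to a Poisson process $X^+$ of intensity $c'>c$. Put $\alpha=\alpha(c')$. Let $g$ be the Green function in Lemma 1 for $(-1,1)$, and set $\beta=c'\int ge^{-\alpha g}$.

The sum $\sum_{x\in X^+}g(x/a)$ has the law of a compound Poisson process at time $a$. By Cramér's theorem, it is at most $\beta a$ with probability $e^{-aI+o(a)}$, where
$$I=\sup_{\lambda\ge0}\Big\{c'\int(1-e^{-\lambda g})-\lambda\beta\Big\}=\alpha(\pi-\beta)>0.$$
The supremum is attained at $\lambda=\alpha$, and its value follows from Lemma 1 and (1).

Take $a=(1-\varepsilon')I^{-1}\log n$ for a small $\varepsilon'>0$. The arc $[0,N/8]$ contains order $n/a$ disjoint intervals of length $2a$. With probability tending to one, the translated event occurs in one of them. Call its center $x_0$ and use it as the origin.

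*Step 2 (a function vanishing at the samples).* The domain $D=\mathbb C\setminus\{t\in\mathbb R:|t|\ge a\}$ is simply connected. Let $\Pi$ be its Blaschke product with zeros $X^+\cap(-a,a)$, chosen real on that interval. Then $|\Pi|\le1$ and
$$|\Pi(0)|=\exp\Big(-\sum_{x\in X^+}g(x/a)\Big)\ge e^{-\beta a}.$$
Choose $\sigma,\eta>0$ with $\sigma':=\sigma+(2\ell+2)\eta<\pi$, and define
$$\Psi(z)=e^{\sigma\sqrt{a^2-z^2}}\,\Pi(z)\,(a^2-z^2)^\ell\operatorname{sinc}(\eta z)^{2\ell+2}.$$
The function $\Theta=\Psi1_{(-a,a)}$ on $T$ vanishes at every sample, and $|\Theta(0)|\ge e^{(\sigma-\beta)a}$.

*Step 3 (its high frequencies are small).* Let $\omega\ge\sigma'$. Since $\operatorname{Re}\sqrt{a^2-z^2}\le a+|\operatorname{Im}z|$, the function $\Psi(z)e^{i\omega z}$ decays like $|z|^{-2}$ in the upper half-plane. Deform its integral over $[-a,a]$ onto the two paths that rise from $\pm a$ to height $1/a$ and then run horizontally outward.

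On these paths, $\operatorname{Re}\sqrt{a^2-z^2}\le2$. To check this, write $z=x+iy$ and the square root as $u+iv$. Then $|uv|=|xy|$ and $v^2=u^2+x^2-a^2-y^2$. If $u>2$, we get $x^2/(4a^2)\ge3+x^2-a^2$, which is impossible for $|x|\ge a\ge1$.

It follows that, on both paths,
$$|\Psi(z)e^{i\omega z}|\le C(ay)^\ell e^{-\omega y}|z|^{-2}\le C(a/\omega)^\ell|z|^{-2}.$$
Since $\Theta$ is real, its Fourier transform is at most $C(a/|\omega|)^\ell$ for all $|\omega|\ge\sigma'$.

Let $F$ be the Fourier partial sum of $\Theta$ of degree $L-2$, and put $G=F-\Theta$. For large $n$, all frequencies of $G$ exceed $\sigma'$ in modulus. This proves the coefficient bound and gives $\sup|G|\le Ca^\ell$. Thus $|F(x_0)|\ge e^{(\sigma-\beta)a}-Ca^\ell$. Taking $c'$ close to $c$, $\sigma$ close to $\pi$, and $\varepsilon'$ small completes the proof. ∎

### D. Error Bound and Data–Capacity Scaling Law

**Theorem 1 (Error Bound).** *Fix $c_d^\star<c_-\le c_+$, and let $c_-n\le m\le c_+n$. There is an event $\mathcal E$ of probability at least $1-Cn^{-2}$ such that, for every fixed $y\in L_2(\mu)$,*
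$$\mathbb E\big[1_{\mathcal E}\|\widehat{\mathcal P}y-y\|^2\big]\le C\operatorname{dist}(y,\mathcal H_n)^2.$$
*Consequently, for every fixed $\psi\in L_2(\mu)$,*
$$\mathbb E\big[1_{\mathcal E}\|(\mathcal K_{n,m}\mathcal P_n-\mathcal K)\psi\|^2\big]^{1/2}\le C\big(M\operatorname{dist}(\psi,\mathcal H_n)+\operatorname{dist}(\mathcal K\psi,\mathcal H_n)\big).$$
*The constant depends only on $d,c_-,c_+$.*

*Proof.* Take $\mathcal E$ from Proposition 3, and put $h=y-\mathcal P_ny$. Then $\|\widehat{\mathcal P}y-y\|^2=\|h\|^2+\|\widehat{\mathcal P}h\|^2$. A common translation of the samples preserves both their law and $\mathcal E$. Averaging over this translation and using Parseval's identity gives
$$\mathbb E\big[1_{\mathcal E}\|\widehat{\mathcal P}h\|^2\big]=\sum_{\|k\|_\infty>L}|\langle h,e_k\rangle|^2\,\mathbb E\big[1_{\mathcal E}\|\widehat{\mathcal P}e_k\|^2\big]\le C\|h\|^2.$$
For the second claim, take $y=\mathcal K\mathcal P_n\psi$ and use $\|y-\mathcal K\psi\|\le M\operatorname{dist}(\psi,\mathcal H_n)$. ∎

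The expression in parentheses is the bound that [1] proves for unlimited data.

**Theorem 2 (Failure Below the Critical Ratio).** *Let $d=1$ and $m/n\to c\in(1,c_1^\star)$. Fix an integer $q\ge1$ and $0<\theta<1/\alpha(c)-1/2$. There are circle diffeomorphisms $f_n$, converging to the identity in $C^q$, such that $\psi(s)=\sin2\pi s$ satisfies $\operatorname{dist}(\mathcal K\psi,\mathcal H_n)\le n^{-q}$ and*
$$\mathbb P\big(\|(\mathcal K_{n,m}-\mathcal K)\psi\|\ge n^{-q+\theta}\big)\to1.$$

*Proof.* Let $\phi_k$, $k\in\mathbb Z$, be the real orthonormal trigonometric basis, with $\phi_k$ of frequency $|k|$. Independently of the samples, draw independent standard Gaussians $Z_k$ and set
$$\xi=N^{-1/2}\sum_k(1+|k|/N)^{-q-2}Z_k\phi_k.$$
In the coordinate $x$, this process is stationary, and its derivatives through order $q+1$ have bounded variance. Its $C^q$ norm on a unit interval therefore has bounded mean and Gaussian tails. Its $C^q(T)$ norm is at most $\log n$ with probability tending to one.

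Write $v(s)=\cos2\pi s$. Apply Proposition 4 with $\ell=q+3$, and consider the functional $J(h)=\widehat{\mathcal P}(v^2h)(x_0)$. Since $v^2F\in\mathcal H_n$ and $v^2\ge\frac12$ at $x_0$,
$$|J(G)|=|J(F)|\ge\tfrac12|F(x_0)|.$$
The coefficient bound gives
$$\sum_kN(1+|k|/N)^{2q+4}\langle G,\phi_k\rangle^2\le C(\log n)^{2\ell}.$$
By Cauchy–Schwarz, $J(\xi)$ is conditionally Gaussian with standard deviation at least $\gamma|F(x_0)|(\log n)^{-\ell}$. Using (2), with probability tending to one,
$$\|\widehat{\mathcal P}(v^2\xi)\|\ge n^{1/\alpha(c)-1/2-2\varepsilon}.\tag{21}$$

By Fubini's theorem, we can fix for each $n$ a realization of $\xi$ that satisfies the $C^q$ bound and for which (21) has probability tending to one. Put $\eta=n^{-q}(\log n)^{-2}\xi$. It tends to zero in $C^q(\mathbb T)$. Define $f_n$ by
$$e^{2\pi if_n}=v\sqrt{1-2\eta\psi-\eta^2v^2}+i(\psi+\eta v^2).$$
The right-hand side has modulus one. For large $n$, this defines a diffeomorphism, and $f_n\to\mathrm{id}$ in $C^q$.

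Now $\mathcal K\psi=\psi+\eta v^2$, with $\|\eta v^2\|\le n^{-q}$. The EDMD error is $\widehat{\mathcal P}(\eta v^2)-\eta v^2$. For small $\varepsilon$, (21) proves the claim. ∎

**Theorem 3 (Conditioning).** *Let $m/n\to c>1$. For $d=1$,*
$$\frac{\log\lambda_{\min}(\mathbf G_{n,m})}{\log n}\longrightarrow-\frac2{\alpha(c)}\quad\text{in probability}.$$
*For $d\ge2$, with probability tending to one,*
$$e^{-C(\log n)^{1/d}}\le\lambda_{\min}(\mathbf G_{n,m})\le e^{-\gamma(\log n)^{1/d}}.$$

*Proof.* For the lower bounds, combine (5) with Poisson comparison and a union bound over the $n$ sites. Use Proposition 2 with $R=(1+\varepsilon)\alpha^{-1}\log n$ and let $\alpha\uparrow\alpha(c)$, or use Proposition 1 with $R=C(\log n)^{1/d}$.

For the upper bounds, every unit cube contains at most $C\log n$ samples with probability tending to one. If $d=1$, take $F,G$ from Proposition 4 with $\ell=2$. The Sobolev inequality on unit intervals gives
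$$\sum_X|F|^2=\sum_X|G|^2\le C\log n\int_T(|G|^2+|G'|^2)\le C(\log n)^5.$$
By (2), $\int_T|F|^2\ge n^{2/\alpha(c)-2\varepsilon}$, which bounds the Rayleigh quotient as required.

If $d\ge2$, some cube $B(x_0,3j)$ with $j=\lfloor\gamma(\log n)^{1/d}\rfloor$ is empty with probability tending to one. The periodization of $\prod_i\operatorname{sinc}((x_i-x_{0,i})/j)^j$ lies in $\mathcal H_n$ and equals $1+o(1)$ at $x_0$. Its sum of squares on $X$ is at most $9^{-j}(\log n)^C$. Apply (2) again. ∎

*What Theorems 1–3 say about scaling.* Cell indicators and Fourier features both have $\kappa_n=n$. The first dictionary needs about $n\log n$ samples, while the second needs a constant multiple of $n$. Leverage therefore does not determine even the order of the sample requirement. Also, the event $\|\mathbf G_{n,m}-\mathbf I\|\le\frac12$, used in [1] both in the proof and as an empirical threshold, has vanishing probability throughout the regime of Theorem 1.

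As in [1], for a space $\mathcal V$ of observables, let $\epsilon(n,m)$ be the supremum of $\|(\mathcal K_{n,m}\mathcal P_n-\mathcal K)\psi\|$ over its unit ball.

**Corollary 1 (Data–Capacity Scaling Law).** *Let $f$ be a $C^q$ diffeomorphism of $\mathbb T^d$, with $q\ge1$ an integer, and let $\mathcal V$ be a fixed finite-dimensional space of smooth observables. Choose $n\asymp m$ as in Theorem 1. With probability at least $1-\delta-Cn^{-2}$,*
$$\epsilon(n,m)\le C\delta^{-1/2}m^{-q/d}.$$
*The constant depends on $f$ only through $M$ and its $C^q$ norm.*

*Conversely, suppose $\mathcal V$ contains $\cos2\pi s_1$ and $\sin2\pi s_1$, where $s_1$ is the first coordinate. Every estimator based on $m$ transitions has error at least $\gamma m^{-q/d}$, with probability at least $1/2$, for some $f$ in any fixed $C^q$ neighborhood of the identity. For $d\ge2$, this $f$ can be taken measure-preserving.*

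*Proof.* Both $\psi$ and $\psi\circ f$ lie in the Sobolev space $H^q$, so their distances from $\mathcal H_n$ are $\mathcal O(n^{-q/d})$. Sum the squared bound of Theorem 1 over an orthonormal basis of $\mathcal V$, and apply Markov's inequality.

The converse is the standard unseen-bump argument. Choose $2m$ disjoint Euclidean balls of radius $h\asymp m^{-1/d}$, each carrying a rescaled smooth radial bump $\phi$. For $d\ge2$, rotate the first two coordinates about each center by the angle $\pm\gamma h^{q-1}\phi$. For $d=1$, displace points by $\pm\gamma h^q\phi$. These maps are diffeomorphisms within $\mathcal O(\gamma)$ of the identity in $C^q$, and the rotations preserve volume.

Choose the signs independently and uniformly. At least $m$ balls contain no sample. On each, the two possible functions $e^{2\pi if_1}$ have squared distance of order $h^{2q+d}$, and the data carry no information about the sign. With probability at least $1/2$, the estimate is at least half that distance from the truth on at least $m/2$ balls. Its total error is then at least of order $h^q$. Some fixed choice of signs attains this probability. ∎

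## IV. Conclusion

For Fourier features and uniform independent states, ordinary EDMD supports a latent dimension proportional to the sample size and attains the minimax one-step rate. The critical number of samples per feature is $\pi/(4-\pi)$ on the circle and $1$ in higher dimensions. The difference comes from poorly sampled regions. Their amplification is exponential in their diameter, while their probability is exponentially small in their volume, so the two effects compete only in dimension one.

The constants in the upper bounds are not explicit, and the guarantees concern fixed observables and one-step prediction. The behavior exactly at the critical ratios, and extensions to learned features and trajectory data, remain open.
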